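\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\BB}{\mathbb B}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\dc}{\operatorname{dist}_c}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Order-Optimal Safety Margins for Nonholonomic Robots under Smooth Memoryless Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how much room a nonholonomic robot with bounded inputs needs in order to withstand disturbances, and we show that a smooth memoryless feedback needs no more. The robot is any driftless bracket-generating system with independent inputs and at least four states, operating in a compact region. We prove that one static state feedback holds it within a prescribed sub-Riemannian distance of whichever state it starts from. At every state, the tolerated disturbance is within a constant factor of what any controller can tolerate. It follows that every open safe set in the region has a feedback and a barrier function with no built-in offset. Under disturbances of small unknown size $\delta$, the robot is safe from every state with clearance at least $C\delta^{1/(r-1)}$, where $r$ is the degree of nonholonomy. The constant does not depend on the safe set, and the order is optimal in the worst case over safe sets. With three states and two inputs, as for the unicycle, no continuous static feedback can hold every state in this way, but one added integrator suffices.
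\end{abstract}

\section{Introduction}
A robot that searches for a source among obstacles needs a safety mechanism that can overrule its search law. For an ideal kinematic model, stopping is always safe. It is no longer safe when the wheels slip or a current pushes the vehicle. A nonholonomic robot cannot push back sideways, so it has to maneuver, and maneuvering takes room. Two questions arise. How much clearance must be reserved for a given disturbance? And can a smooth memoryless law manage with that much?

Control barrier functions (CBF) combined with quadratic programming (QP) are a standard way to obtain memoryless safety filters \cite{Ames}. For wheeled robots, the distance to an obstacle has mixed relative degree, and at some states no input affects its derivative. The usual remedy is to protect a virtual point ahead of the robot \cite{Olfati,Glotfelter}, which introduces an offset. Other constructions for mixed or high relative degree appear in \cite{Xiao,Ong}. Li and Jayawardhana \cite{LJ} remove the offset for a source-seeking unicycle by adding an integrator and using a barrier $h=De^{-P}$, where $D$ vanishes exactly on the boundary of the safe set. The input coefficient $L_gh$ is then nonzero inside the safe set, but it vanishes together with $D$. Their analysis involves neither disturbances nor input bounds, so it leaves open how much of the offset can really be removed, and for which robots.

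Known results suggest that smooth static feedback is poorly suited to this task. It cannot stabilize a state of a nonholonomic robot \cite{Brockett}. Kvalheim and Koditschek \cite{KK} show that a nonzero Euler characteristic can also prevent a safe set from being made strictly invariant, and de Sa and Ames \cite{deSa} derive related obstructions for CBFs. Among smooth designs, the general positive results use a clock \cite{Coron} or internal oscillator states, as in the transverse function approach of Morin and Samson \cite{MS}, which rejects drift around a given reference. In geometry, flexibility theorems are known for maps and immersions transverse to bracket-generating distributions \cite{Bhowmick}, for embedded curves \cite{MdP}, and for certain embeddings in contact manifolds \cite{CP}. These are qualitative. We know of no published result that provides smooth static safety feedback with a sharp margin for general nonholonomic systems.

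We measure clearance by the sub-Riemannian distance, which is the least travel time of the undisturbed robot. For driftless bracket-generating systems with independent inputs, on a compact region, our contributions are the following.
\begin{enumerate}
\item With $n\ge4$ states, one smooth static feedback of unit size holds the robot near \emph{every} initial state, within a tolerance that may vary from state to state. The admissible disturbance is given by the least singular value of a matrix of scaled Lie brackets. At each state, singular ones included, no controller can improve on it by more than a constant factor, even if it knows the disturbance (Theorem~\ref{thm:main}).
\item With $n\ge4$, every open safe set in the region admits a feedback and a barrier $h=De^{-P}$ with bounded $P$, both independent of the disturbance size $\delta$. For small $\delta$, a clearance $C\delta^{1/(r-1)}$ guarantees safety. The constant is the same for all safe sets, however irregular, and the order is optimal in the worst case (Theorem~\ref{thm:cbf}). If $\delta$ is known, the same order is attained without a map of the obstacles.
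\item With three states and two inputs, holding every state is impossible for continuous static feedback. For the unicycle, one added integrator is therefore necessary and sufficient for that task.
\end{enumerate}
The proof reduces the global problem to a bounded number of local modifications, made at the natural scale of the system and drawn from finite lists. This is what makes the constants independent of the scale and of the safe set. We use the scaling theory of Nagel, Stein and Wainger \cite{NSW}, averaging in the spirit of Gromov's convex integration \cite{Gromov}, and a balancing of handles modeled on Asimov's work on nonsingular flows \cite{Asimov}. The rate itself is the one familiar from open-loop motion planning \cite{JeanC}.

Section~\ref{sec:problem} states the problem and recalls the scaling theorem. Section~\ref{sec:design} contains the construction and the proofs. Section~\ref{sec:app} treats unknown environments and wheeled vehicles, and Section~\ref{sec:concl} concludes.

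\section{Problem Formulation and Preliminaries}\label{sec:problem}
{\bf Notations.} We write $L_gh=(L_{g_1}h,\dots,L_{g_m}h)$, and $\BB_a$ for the open ball of radius $a$ about $0\in\R^n$. Pullback by a diffeomorphism is denoted by $\Phi^*$. A diffeomorphism is compactly supported if it is the identity outside a compact set. A family of vector fields, or a distribution, is \emph{bracket generating} if its fields and their iterated brackets span every tangent space. A \emph{bump} is a smooth compactly supported function on $\R$ that rises monotonically from $0$ to $1$ and then falls monotonically to $0$.

\subsection{Problem Formulation}
On a connected Riemannian $n$-manifold $\X$, consider
\begin{equation}\label{eq:sys}
\dot\xi=g(\xi)u+d,\qquad \|u\|\le1,
\end{equation}
where $g=(g_1,\dots,g_m)$. The disturbance $d$ is measurable and may point in any direction. Any drift is counted as part of $d$, and other input bounds are covered by rescaling time. We denote by $g_I$ the iterated brackets of the $g_i$ and by $|I|$ their length, the $g_i$ having length one.

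\begin{assumption}\label{ass}
The fields $g_1,\dots,g_m$ are smooth and pointwise independent, $2\le m<n$, and the $g_I$ with $|I|\le r$ span every tangent space.
\end{assumption}

Fix a compact operating region $\X_c\subset\X$. The positive constants $c,C$ depend only on the system, $r$ and $\X_c$, and may change between occurrences. We write $\asymp$ for equality up to such constants.

Let $\dc(\xi,\xi')$ be the infimum of the times in which \eqref{eq:sys} with $d=0$ can move from $\xi$ to $\xi'$. This metric induces the topology of $\X$, and its open balls are denoted by $B(\xi,\eps)$. Define
\begin{equation}\label{eq:mu}
\mu(\xi,\eps)=\min_{\|v\|=1}\Big(\sum_{|I|\le r}\eps^{2|I|-2}\langle v,g_I(\xi)\rangle^2\Big)^{1/2}.
\end{equation}
It is nondecreasing in $\eps$. For $a,\eps\in(0,1]$ and $\xi$ near $\X_c$,
\begin{equation}\label{eq:mubounds}
\mu(\xi,a\eps)\ge a^{r-1}\mu(\xi,\eps),\qquad \mu(\xi,\eps)\ge c\,\eps^{r-1}.
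\end{equation}
At states where the brackets of length less than $r$ do not span, $\mu(\xi,\eps)\asymp\eps^{r-1}$.

\begin{definition}
(Tolerance) A \emph{tolerance} is a function $\varrho:\X\to[0,\infty)$ that is $1$-Lipschitz for $\dc$ and satisfies $\Omega:=\{\varrho>0\}\subset\X_c$.
\end{definition}

\emph{Robust holding problem:} Given a tolerance, find one smooth feedback $u=\kappa(\xi)$ on $\Omega$ such that, for every $\xi(0)\in\Omega$,
\begin{equation}\label{eq:hold}
\dc(\xi(t),\xi(0))<\varrho(\xi(0))\qquad\text{for all }t\ge0,
\end{equation}
under disturbances that are as large as possible.

\begin{remark}
The feedback measures the current state but cannot store $\xi(0)$. If $\varrho$ is at most the distance to the unsafe set, then \eqref{eq:hold} implies safety.
\end{remark}

\subsection{Scaling of Nonholonomic Systems}
We use the following theorem of \cite{NSW}, in the form with uniformly smooth charts given in \cite{SS}.

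\begin{theorem}\label{thm:nsw}
There are $a_0,\eps_*\in(0,1)$ such that, for $\xi\in\X_c$ and $\eps\le\eps_*$, we have $\operatorname{vol}B(\xi,2\eps)\le C\operatorname{vol}B(\xi,\eps)$, and there is a smooth embedding $\Psi=\Psi_{\xi,\eps}:\BB_3\to\X$ with $\Psi(0)=\xi$ and
\[
B(\xi,a_0\eps)\subset\Psi(\BB_1),\qquad \Psi(\BB_3)\subset B(\xi,\eps).
\]
The fields $Y_I=\Psi^*(\eps^{|I|}g_I)$, $|I|\le r$, and each of their derivatives are bounded uniformly in $\xi$ and $\eps$. At every point, some $n$ of them have determinant at least $c$ in absolute value.
\end{theorem}

\begin{lemma}\label{lem:scale}
Let $E$ be the matrix with columns $E_I=\Psi^*g_I$, $|I|\le r$. On $\BB_3$ we have $\|\dd\Psi\|\le C\eps$, $\|\nabla E\|\le C\|E\|$, and
\begin{equation}\label{eq:scale}
\|E\|\asymp\|(\dd\Psi)^{-1}\|\asymp\frac1{\eps\,\mu(\Psi(\cdot),\eps)}.
\end{equation}
Moreover, $\mu(\xi',\eps)\asymp\mu(\xi,\eps)$ for $\xi'\in B(\xi,\eps)$ and $\eps\le a_0\eps_*$.
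\end{lemma}
\begin{IEEEproof}
The matrices $(Y_I)$ and $(g_I)$ each have $n$ singular values bounded above and below, and $\dd\Psi\,(Y_I)=(\eps^{|I|}g_I)$. This gives \eqref{eq:scale} and the bound on $\dd\Psi$. Each $[g_J,g_I]$ is a bounded combination of brackets of length at most $r$, so $\|[Y_J,E_I]\|\le C\|E\|$. The derivative of $E_I$ along $Y_J$ is therefore $O(\|E\|)$. Since the $Y_J$ span uniformly, $\|\nabla E\|\le C\|E\|$. Hence $\|E\|$ varies by a bounded factor on $\BB_3$. Applying this at scale $\eps/a_0$ and using \eqref{eq:mubounds} gives the last claim.
\end{IEEEproof}

\section{Control Design and Analysis}\label{sec:design}
We first show that admissible closed-loop vector fields can be deformed locally with great freedom. We use this to enlarge a strictly invariant set over one ball. The enlargement is then repeated, with uniform constants, over a cover adapted to the tolerance.

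\subsection{Deforming the Closed-Loop Vector Field}
The first lemma concerns an auxiliary system $\dd w/\dd s=A(s,p,w)$ with a scalar input $p$. Once feedback has strongly contracted a set of trajectories, a tiny pulse displaces them by a large relative amount. If $\dim w\ge2$, a second pulse of the \emph{same sign} can undo the displacement.

\begin{lemma}\label{lem:pulse}
Let $k\ge2$, and let $A(s,p,w)\in\R^k$ be smooth for $|s|<3$, $|p|<\bar p\le1$ and $w\in\R^k$, $\|w\|<1$. Suppose that $A(s,0,w)=0$ and that $\partial_p$ and $\partial_s+A\partial_w$ are bracket generating. Then there are a ball $U$ about $0\in\R^k$ and a frame $F_1,\dots,F_k$ on $U$ with the following property.

For $F=\pm F_i$ and $0\le\beta\in C_c^\infty(U)$, there are bumps $m_\nu$ supported in $(1,2)$ and smooth functions $\varphi_\nu,\psi_\nu\ge0$ of $(s,w)$, supported in a fixed compact subset of $\{1<s<2,\ \|w\|<1\}$, with $\varphi_\nu+\psi_\nu\le\bar p/2$. The solution $G_\nu(s,\lambda,x)$ of
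\[
\dd w/\dd s=A(s,\varphi_\nu+\lambda\psi_\nu,w),\qquad w(1)=x,
\]
exists for $|s|<3$, $\lambda\in[0,1]$, $x\in U$. As $\nu\to\infty$, uniformly:
\begin{enumerate}
\item $\varphi_\nu$ converges and $\psi_\nu\to0$;
\item $\partial_xG_\nu$ stays bounded and $\partial_\lambda G_\nu\to0$;
\item $H_\nu:=(\partial_xG_\nu)^{-1}\partial_\lambda G_\nu$ vanishes for $x$ outside a compact subset of $U$, and $H_\nu-m_\nu(s)\beta(x)F(x)\to0$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\textbf{\emph{Step 1: a regular trajectory.}} This step is in the spirit of the return method \cite{Coron}. For an input $p(s)$, let $b(s)$ be the vector $\partial_pA$ along the trajectory from $w(1)=0$, carried back to $s=1$ by the linearized flow. We seek a smooth input $\hat p$ with values in $[0,\bar p/4]$, support in $(1,2)$ and trajectory in $\|w\|<1/2$, and a point $s_*$ at which $\hat p>0$ and $b,b',\dots,b^{(k-1)}$ are independent.

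Regard $p_0=p$ and its derivatives $p_1,p_2,\dots$ as independent variables. On $\R^k$-valued functions of $s$, $w$ and finitely many $p_j$, put
\begin{align*}
\mathcal Lf&=\partial_sf+(\partial_wf)A-(\partial_wA)f,\\
\mathcal T&=\mathcal L+\textstyle\sum_jp_{j+1}\partial_{p_j}.
\end{align*}
Then $b^{(j)}$ is $b_j:=\mathcal T^j\partial_pA$ carried back. Suppose that $\det(b_0,\dots,b_{k-1})$ vanishes on an open set. On a smaller open set and for some $\ell<k$, the vectors $b_0,\dots,b_{\ell-1}$ are independent and $b_\ell$ lies in their span. The functions with values in this span are preserved by $\mathcal T$, and by $\partial_{p_j}$ for large $j$. Since $[\partial_{p_{j+1}},\mathcal T]=\partial_{p_j}$, they are preserved by every $\partial_{p_j}$, and hence by $\mathcal L$. They thus include all brackets of length at least two of $\partial_p$ and $\partial_s+A\partial_w$. These brackets span $\R^k$, a contradiction. So the points $(s,p,w)$ at which the determinant is nonzero for some $p_1,p_2,\dots$ form an open dense set.

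Krener's theorem \cite{Krener} states that the set reachable from a point by forward flows of a bracket-generating family, within any neighborhood, has interior points. Apply it to $\pm\partial_p$ and $\partial_s+A\partial_w$ at $(3/2,\bar p/8,0)$. It gives a piecewise constant input, zero before $s=3/2$, that reaches the open dense set. Smooth this input and prescribe its terminal derivatives by an $L^1$-small change, then let it return quickly to zero. This gives $\hat p$.

\textbf{\emph{Step 2: contraction.}} Start from the feedback $\hat p(s)$, cut off in $w$ far from the trajectory. Near the trajectory, use as state $\tilde w$ the initial value of the solution of this feedback through $(s,w)$. With $p=\hat p+\tilde p$, the system becomes $\dd\tilde w/\dd s=\tilde p\,\tilde b(s,\tilde p,\tilde w)$, where $\tilde b(s,0,0)=b(s)$. Put $\tau=s_*-s$. By Step 1, after a linear change of $\tilde w$, the $i$th component of $\tilde b$ is
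\[
\tau^{i-1}+O(|\tau|^k+|\tilde p|+\|\tilde w\|).
\]
For $\tau>0$ we rescale, as in prescribed-time control \cite{Song}, by
\begin{equation}\label{eq:blow}
\tilde w_i=\tau^{k+i}z_i,\qquad \tilde p=\tau^kv,\qquad \vartheta=-\log\tau.
\end{equation}
With $\Lambda=\operatorname{diag}(k+1,\dots,2k)$ and $\one=(1,\dots,1)^\top$, this gives
\begin{equation}\label{eq:z}
\dd z/\dd\vartheta=\Lambda z+v\big(\one+\tau R(\tau,z,v)\big),
\end{equation}
where $R$ is smooth up to $\tau=0$.

The pair $(\Lambda,\one)$ is controllable. Choose $K_0$ so that $M=\Lambda+\one K_0$ has distinct eigenvalues in $\mathrm i\mathbb Z$, so that $e^{2\pi M}=I$. Let $\chi(z)$ be a cutoff equal to $1$ on $\|z\|\le1$. Switch on $v=\chi(z)K_0z$ smoothly at a value of $\vartheta$ so large that $0\le p\le\bar p/3$ from then on. For $\|z\|\le1$, the variable $e^{-\vartheta M}z$ obeys an equation whose right side vanishes at the origin and is $O(e^{-\vartheta})$ with all derivatives. Hence, for $x$ in a small closed ball $\overline U$, we have $\|z\|<1/2$ throughout, and the maps $x\mapsto e^{-\vartheta M}z(\vartheta)$ converge smoothly to an embedding $\zeta_\infty$ with $\zeta_\infty(0)=0$. Let $F_i=\zeta_\infty^*e_i$, where the $e_i$ are the coordinate fields.

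\textbf{\emph{Step 3: reversal.}} Let $e=\pm e_i$. We need a nowhere-zero trajectory $\gamma$ of $\gamma'=\Lambda\gamma+\one v_\gamma$ on $[0,3]$ that equals $e^{\vartheta M}e$ near $0$ and satisfies $\gamma(1)=\one$ and $\gamma(2)=-\one$. In controller canonical coordinates, the trajectories are $(q,q',\dots,q^{(k-1)})$ with $q$ an arbitrary smooth function. Choose $q$ to meet the three conditions. The trajectory is then nonzero near $0$, $1$ and $2$. Elsewhere, a small perturbation makes all zeros of $q$ simple. Since $k\ge2$, the trajectory never vanishes.

Set $K=K_0+(v_\gamma-K_0\gamma)\gamma^\top/\|\gamma\|^2$, and extend $K$ smoothly to $[0,4]$ so that it vanishes near $4$. The transition matrix $\Xi$ of $\Lambda+\one K$ satisfies $\Xi e=\gamma$ on $[0,3]$. Therefore
\begin{equation}\label{eq:rev}
\Xi(1)^{-1}\one=e,\qquad \Xi(2)^{-1}\one=-e.
\end{equation}
Shrink $U$ so that $\|\Xi\zeta_\infty\|<1/2$ for all $2k$ choices of $e$.

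\textbf{\emph{Step 4: two pulses.}} Let $\hat m$ be a bump that rises within $(1-\sigma,1+\sigma)$ and falls within $(2-\sigma,2+\sigma)$. Let $\hat\beta=\beta\circ\zeta_\infty^{-1}$, extended by zero. Follow Step 2 until $\vartheta=2\pi N$. For $\vartheta=2\pi N+\theta$, $\theta\in[0,4]$, use
\[
v=\chi(z)K(\theta)z+\lambda|\hat m'(\theta)|\,\hat\beta(\Xi(\theta)^{-1}z),
\]
and put $\tilde p=0$ afterwards. This defines a smooth feedback $p=\varphi+\lambda\psi$. For large $N$ it has the required signs, size and support.

As $N\to\infty$, \eqref{eq:z} shows that $\zeta=\Xi^{-1}z$ converges, in $C^1$ with respect to $(\lambda,x)$, to the solution of
\[
\dd\zeta/\dd\theta=\lambda|\hat m'|\,\hat\beta(\zeta)\,\Xi^{-1}\one,\qquad \zeta(0)=\zeta_\infty(x).
\]
By \eqref{eq:rev}, $|\hat m'|\Xi^{-1}\one-\hat m'e$ is $O(\sigma)$ in $L^1$. So this solution is within $O(\sigma)$, in the same sense, of the image of $\zeta_\infty(x)$ under the flow of $\hat\beta e$ for time $\lambda\hat m(\theta)$. For that flow, the quantity $H$ equals $\hat m\beta F$.

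Changes of state coordinates that do not involve $\lambda$ leave $H$ unchanged. Also, $H$ is zero before the window $\theta\in[0,4]$ and constant after it. If $x$ lies outside a fixed neighborhood of $\supp\beta$ and $N$ is large, the trajectory misses $\supp\psi$, so $H=0$. Taking $\sigma_\nu\to0$ and then $N_\nu$ large proves 3), with $m_\nu$ equal to $\hat m$ expressed in $s$.

Finally, $\partial_xz$ and $\partial_\lambda z$ are bounded up to the end of the window, $\partial_\lambda z=0$ before it, and $\tilde w$ is constant after it. The powers of $\tau$ in \eqref{eq:blow} then give 1) and 2), if $N_\nu$ grows fast enough.
\end{IEEEproof}

The next lemma transports the displacement between the two pulses back to the uncontracted region, where it has full size.

\begin{lemma}\label{lem:box}
Let $n\ge4$ and $Q=(-2,2)\times B$, where $B\subset\R^{n-1}$ is an open ball, with coordinates $(t,y)$. Let $\Delta$ be a bracket-generating distribution near $\overline Q$ that contains $\partial_t$. Let $Z_*$ be a smooth field, compactly supported in $Q$ and tangent to the levels of $t$. For every $\eta>0$ there is a compactly supported diffeomorphism $\Phi$ of $Q$ such that $\partial_t+Z_*$ is everywhere within $\eta$ of $\Phi^*\Delta$.
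\end{lemma}
\begin{IEEEproof}
\textbf{\emph{Step 1: reduction to rank two.}} Let $V_0,\dots,V_J$ be a frame of $\Delta\cap\ker\dd t$, and put
\[
V=\sum_{j=0}^J\cos(j\omega t)V_j=\sum_{|j|\le J}e^{\mathrm ij\omega t}\hat V_j,
\]
where $\hat V_0=V_0$ and $\hat V_{\pm j}=V_j/2$ for $j>0$. This field has no zeros. Given $j$ and $l$, choose a polynomial $P$ with $P(z)=(z-j)^l+O((z-j)^{l+1})$ at $j$ and with zeros of order $l+1$ at the other integers in $[-J,J]$. Then
\[
(\mathrm i\omega)^le^{-\mathrm ij\omega t}P\big(\partial_t/(\mathrm i\omega)\big)V=\partial_t^l\hat V_j+O(1/\omega),
\]
together with all $y$-derivatives. On each level of $t$, the left side is a constant linear combination of the fields $\operatorname{ad}_{\partial_t}^iV$. Finitely many of the $\partial_t^lV_j$ and their brackets span the tangent spaces of the levels on $\overline Q$, and forming these brackets involves only $y$-derivatives. So $\partial_t$ and $V$ are bracket generating for large $\omega$. We may therefore assume $\Delta=\operatorname{span}\{\partial_t,V\}$.

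\textbf{\emph{Step 2: flattening.}} For continuous plane fields on $Q$, write $\Delta_1\succ\Delta_2$ if $\Delta_2$ is a uniform limit of pullbacks of $\Delta_1$ by compactly supported diffeomorphisms. This relation is transitive, and it is closed under uniform limits of $\Delta_2$. Let $\mathcal F$ be the set of continuous $f:Q\to(-2,2)$ that are nondecreasing in $t$ and equal $t$ outside a compact set. For $Z$ compactly supported and tangent to the levels, put
\[
\Delta[f,Z]=\operatorname{span}\{\partial_t+Z,\ V(f(t,y),y)\}.
\]
We claim that if $f,f'\in\mathcal F$ both vanish near $\supp Z$, then
\begin{equation}\label{eq:flat}
\Delta[f,Z]\succ\Delta[f',Z].
\end{equation}

We use an elementary fact. Two continuous nondecreasing functions on compact intervals with the same end values are related, up to any uniform error, by an increasing diffeomorphism that is a translation near the ends. This follows by approximating them with smooth strictly increasing functions. On each line $y=\text{const}$, it gives a function $T$ with $\partial_tT>0$ and $f(T,y)$ close to $f'(t,y)$, such that $T=t$ near the ends and near $\supp Z$. The same $T$ serves on nearby lines, and $T=t$ serves near $\partial B$. All these conditions are convex in $T$, because $f$ is monotone. A partition of unity in $y$ thus gives a smooth $T(t,y)$. Pulling back by $(t,y)\mapsto(T,y)$ proves \eqref{eq:flat}.

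Fix a box $Q'=(-t_0,t_0)\times B'$ with $\supp Z_*\subset Q'$ and $\overline{Q'}\subset Q$. Fix $f_0\in\mathcal F$ vanishing near $\overline{Q'}$. By \eqref{eq:flat}, $\Delta=\Delta[t,0]\succ\Delta[f_0,0]$.

\textbf{\emph{Step 3: inserting one term.}} Around any point of $B'$, choose coordinates $y=(s,w)$ on a set $\mathcal N=\{|s|<3,\|w\|<1\}$ with closure in $B'$, such that $V(0,y)$ is parallel to $\partial_s$. For small $|p|$, the field $V(p,y)$ is parallel to $\partial_s+A(s,p,w)\partial_w$. Lemma~\ref{lem:pulse} applies with $k=n-2$. Call a field $b(s)\beta(w)F(w)$ \emph{elementary} if $b$ is a bump supported in $(-1,1)$ and $\beta,F$ are as in that lemma.

Let $a(t)\ge0$ be smooth and supported in $(t_1,t_2)$, where $-t_0<t_1<t_2<t_0$. Let $Z$ be supported in $Q'\cap\{t<t_1\}$. We claim that
\begin{equation}\label{eq:insert}
\Delta[f_0,Z]\succ\Delta[f_0,Z-a\,b\,\beta F].
\end{equation}
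Rescale $\beta$ so that $a=\lambda'$, where $\lambda(t)$ rises from $0$ to $1$. Let $\chi_0(t)$ be continuous and nondecreasing, zero near $-t_0$ and near $\supp Z$, and equal to $1$ for $t\ge t_1$. Put
\[
f_\nu=\max\{f_0,\ \chi_0(t)(\varphi_\nu+\lambda(t)\psi_\nu)\}
\]
for $t>-t_0$, $y\in\mathcal N$, and $f_\nu=f_0$ elsewhere. Since $\varphi_\nu,\psi_\nu\ge0$, we have $f_\nu\in\mathcal F$. By \eqref{eq:flat}, $\Delta[f_0,Z]\succ\Delta[f_\nu,Z]$.

For $t_1<t<t_2$, use the coordinates $(t,s,x)$, $x\in U$, defined by $w=G_\nu(s,\lambda(t),x)$. In them,
\[
\Delta[f_\nu,Z]=\operatorname{span}\{\partial_s,\ \partial_t-aH_\nu(s,\lambda(t),x)\partial_x\}.
\]
By the elementary fact, there are compactly supported diffeomorphisms $S_\nu$ of $(-3,3)$ with $m_\nu\circ S_\nu\to b$ uniformly. Let $\Phi_\nu$ fix $t$ and $x$ and send $s$ to $s+\chi_1(t,x)(S_\nu(s)-s)$. Here $\chi_1$ is a cutoff in $(t_1,t_2)\times U$ that equals $1$ wherever $aH_\nu$ is nonzero for some $s$. Extend $\Phi_\nu$ by the identity. Pulling back by $\Phi_\nu$ replaces $H_\nu(s)$ by $H_\nu(S_\nu(s))$. In the original coordinates, the result is $\Delta[f_\nu,Z+Z_\nu]$, where
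\[
Z_\nu=a\,\big[\partial_\lambda G_\nu(s)-\partial_xG_\nu(s)\,H_\nu(S_\nu(s))\big].
\]
Since $G_\nu=x$ wherever $b\ne0$, Lemma~\ref{lem:pulse} gives $Z_\nu\to-ab\beta F$ uniformly. The $f_\nu$ converge uniformly to an element of $\mathcal F$ that vanishes near the supports of $Z$ and $ab\beta F$. Passing to the limit and applying \eqref{eq:flat} again proves \eqref{eq:insert}.

\textbf{\emph{Step 4: averaging.}} Split $Z_*$ by a partition of unity subordinate to the sets $\{|s|<1,\ w\in U\}$. Expand each $w$-component in the frame $F_i$, and approximate the coefficients using fine partitions of unity by bumps in $t$ and $s$. Write the remaining functions of $w$ as differences of smooth nonnegative ones. Up to a multiple of $V(0,y)$ supported in $Q'$ and an arbitrarily small error, $Z_*$ becomes a finite sum
\[
Z'=\textstyle\sum_la_l(t)W_l(y)
\]
with $a_l\ge0$ and $W_l$ elementary. Since $f_0=0$ on $Q'$, it remains to prove $\Delta\succ\Delta[f_0,Z']$.

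Choose smooth $1$-periodic functions $\pi_l\ge0$ of mean one, supported in disjoint subintervals of a period. Put $Z^N=\sum_la_l(t)\pi_l(Nt)W_l$. This is a finite sum of terms with disjoint $t$-intervals. Both signs of $F$ are allowed in \eqref{eq:insert}, so inserting the terms in increasing order of $t$ gives $\Delta\succ\Delta[f_0,Z^N]$. Let
\[
\Theta_N(t,y)=\Big(t,\ y+\chi_2(t)\int_{-2}^t(Z^N-Z')(t',y)\,\dd t'\Big),
\]
where $\chi_2$ is a cutoff equal to $1$ on $[-t_0,t_0]$. The integral and its $y$-derivatives are $O(1/N)$. For large $N$, the map $\Theta_N$ is thus a compactly supported diffeomorphism whose derivative and inverse derivative are bounded. Up to $O(1/N)$, it carries $\partial_t+Z'$ to $\partial_t+Z^N$ and fixes vectors tangent to the levels. Hence $\Theta_N^*\Delta[f_0,Z^N]\to\Delta[f_0,Z']$.
\end{IEEEproof}

\begin{proposition}\label{prop:flex}
Let $\Delta$ be a bracket-generating distribution on an open set $W\subset\R^n$, $n\ge4$, and let $X$ be a nowhere-zero section. Let $Y$ be joined to $X$ by a smooth homotopy of nowhere-zero vector fields that is constant outside a compact subset of $W$. For every $\eta>0$ there are a compactly supported diffeomorphism $\Phi$ of $W$ and a smooth section of $\Phi^*\Delta$ that is within $\eta$ of $Y$ and equals $X$ outside a compact set.
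\end{proposition}
\begin{IEEEproof}
Advance the homotopy parameter in small increments, one member of a fine partition of unity at a time. This gives fields $X=Y^0,\dots,Y^L=Y$ such that $Y^{j+1}-Y^j$ is supported in a ball of some small radius $a$. By uniform continuity, we may assume that the concentric ball of radius $10a$ lies in $W$, and that on it both fields make an angle less than $\pi/8$ with one constant direction. Let $t$ be the coordinate along that direction, with origin at the center.

Suppose that a section $X_j$ of $\Phi_j^*\Delta$ is close to $Y^j$. Flow the central disc of radius $3a$ in $\{t=0\}$ along $X_j$ for $|t|<2a$. This gives a flow box containing the small ball. In it, $X_j+Y^{j+1}-Y^j$ is a positive multiple of a field $\partial_t+Z_*$. Apply Lemma~\ref{lem:box} to $\Phi_j^*\Delta$, and project $X_j+Y^{j+1}-Y^j$ orthogonally onto the new distribution to get $X_{j+1}$. Each of the $L$ steps adds an arbitrarily small error.
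\end{IEEEproof}

\subsection{Enlarging a Strictly Invariant Set}
The following step adds a ball to a given invariant set and leaves the dynamics on that set untouched.

\begin{proposition}\label{prop:ext}
Let $\Delta$ be a bracket-generating distribution on $\BB_3$, $n\ge4$. Let $X$ be a nowhere-zero section, and let $h$ be smooth with $L_Xh>0$ on $\{h=0\}$. There are a nowhere-zero section $X'$ and a smooth function $h'\ge h$ such that:
\begin{enumerate}
\item $h'-h$ has compact support in $\BB_2$, and $X'-X$ has compact support in $\BB_2\cap\{h<0\}$;
\item $h'>0$ on $\overline{\BB}_1$, and $L_{X'}h'>0$ on $\{h'=0\}$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
Let $\chi\ge0$ be a cutoff supported in $\BB_2$ and positive on $\overline\BB_1$. By Sard's theorem applied to $-h/\chi$, there is a large $a$ such that $h_1=h+a\chi$ is positive on $\overline\BB_1$ and has $0$ as a regular value. Put $W=(\BB_2\cap\{h<0\})\setminus\overline\BB_1$. The points of $\{h_1=0\}$ at which $L_Xh_1\le0$ form a compact subset of $W$, since $\dd h_1=\dd h$ where $\chi=0$. Enclose them in the interior of a compact $(n-1)$-manifold $\Sigma\subset W\cap\{h_1=0\}$, possibly with boundary.

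Choose a field $X_{\rm in}$ along $\Sigma$ that points into $\{h_1>0\}$ and equals $X$ near $\partial\Sigma$. On each component of $\Sigma$, the directions of $X$ and $X_{\rm in}$ are maps to $S^{n-1}$. By Hopf's theorem, they are homotopic relative to the boundary if and only if one integer, their difference degree, is zero.

We make this integer zero by enlarging the domain $\{h_1\ge0\}$. In a small ball in $W$ about an interior point of the component, attach a trivial $j$-handle, that is, a thickened $j$-dimensional hemisphere standing on the boundary. The field $X$ is nearly constant there, so its contribution to the degree does not change. The degree of the outward Gauss map of a compact domain equals its Euler characteristic. Consequently, the handle changes the contribution of $X_{\rm in}$ by $(-1)^j$, up to a fixed sign. Handles with $j=1$ and $j=2$ thus shift the integer by one in opposite directions. They replace the component by its connected sum with $S^j\times S^{n-1-j}$, which is connected because $n\ge4$. So finitely many handles make all the integers zero.

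Call the enlarged domain $T$. Extend the homotopies to a thin tubular neighborhood. We obtain a field $Y$ that points strictly into $T$ along $\partial T$ and is homotopic to $X$ as required by Proposition~\ref{prop:flex}. That proposition gives $\Phi$ and a nowhere-zero section of $\Phi^*\Delta$ that still points into $T$. Let $X'$ be its image under $\Phi$.

Let $h_2$ be a regular defining function for $\Phi(T)=\{h_2\ge0\}$ that equals $h_1$ outside a compact set $W_0\subset W$. Put $h'=\theta h_2$, where $0<\theta\le1$ is smooth, very small on $W_0$, and equal to $1$ outside a compact subset of $W$. Since $h<0$ on $W$, we have $h'\ge h$. The other claims hold by construction.
\end{IEEEproof}

We will also use a standard smoothing argument to pass from robust invariance to a barrier function.

\begin{lemma}\label{lem:smooth}
Let $X$ be a smooth field on an open set $W\subset\X$, and let $\delta>0$. Suppose that all solutions of $\dot\xi=X+d$, $\|d\|\le\delta$, starting in $K\subset W$ remain in one compact subset of $W$. Then there is a smooth $h$ on $W$, positive on $K$, such that $\{h\ge0\}$ is compact and $L_Xh\ge\frac\delta2\|\dd h\|>0$ on $\{h=0\}$.
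\end{lemma}
\begin{IEEEproof}
We may assume $K\neq\emptyset$. Let $R$ be the closure of the set reachable from $K$, and let $\ell$ be the Riemannian distance to $R$. For every smooth field $d$ with $\|d\|\le\delta$, the forward flow of $X+d$ preserves $R$. Comparing a trajectory with the one from a nearest point of $R$ gives $\dd\ell(X+d)\le L\ell$ at points near $R$ where $\ell$ is differentiable. Here $L$ bounds the derivative of $X+d$. At such a point outside $R$, choose $d=\delta\nabla\ell$, extended with uniformly bounded derivative. We obtain $\dd\ell(X)\le-3\delta/4$ almost everywhere on a thin shell $\{0<\ell<2\eta\}$. Since $\ell$ is $1$-Lipschitz, a fine mollification of $\eta-\ell$ is the required function.
\end{IEEEproof}

\subsection{Holding Every State with an Optimal Margin}
\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, there are $c,C>0$ and $\eps_0\in(0,1)$ for which the following properties hold.
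\begin{description}
\item[{\bf P1}.] Let $n\ge4$. For every tolerance $\varrho\le\eps_0$ there is a smooth $\kappa:\Omega\to\R^m$ with $\|\kappa\|=1$ and $\|L_g\kappa\|\le C/\varrho$ such that, for every $\xi_0\in\Omega$, every solution of
\[
\dot\xi=g(\xi)\big(\kappa(\xi)+e\big)+d,\qquad \xi(0)=\xi_0,
\]
with $\|e(t)\|\le c$ and $\|d(t)\|\le c\,\mu(\xi_0,\varrho(\xi_0))$ satisfies \eqref{eq:hold}.
\item[{\bf P2}.] For every $\xi_0\in\X_c$ and $\eps\le\eps_0$, there is a smooth field $d$, with $\|d\|\le C\mu(\xi_0,\eps)$ on $B(\xi_0,\eps)$, under which the solution of \eqref{eq:sys} from $\xi_0$ leaves $B(\xi_0,\eps)$ for every admissible measurable input.
\item[{\bf P3}.] Let $n=3$, and let $\Omega\subset\X$ be open and nonempty. There are a compact $K\subset\Omega$ and $\eps>0$ such that, for every continuous static feedback on $\Omega$ and every $\delta>0$, some solution with $\xi(0)\in K$ and $\|d\|\le\delta$ leaves $B(\xi(0),\eps)$.
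\end{description}
\end{theorem}
\begin{IEEEproof}
We prove {\bf P1} in three steps.

\textbf{\emph{Step 1: a cover with boundedly many colors.}} Put $\eps(\xi)=\eta\varrho(\xi)$, where $\eta\le1/16$. Choose a maximal family of points $\xi_\alpha\in\Omega$ such that the balls $B(\xi_\alpha,a_0\eps_\alpha/4)$ are disjoint, where $\eps_\alpha=\eps(\xi_\alpha)$. The balls $B_\alpha=B(\xi_\alpha,\eps_\alpha)$ lie in $\Omega$. Since $\varrho$ is $1$-Lipschitz, two intersecting balls of the form $B(\xi,\eps(\xi))$ have radii within a factor of two. By maximality, the sets $\Psi_\alpha(\BB_1)$ cover $\Omega$, where $\Psi_\alpha=\Psi_{\xi_\alpha,\eps_\alpha}$. By volume doubling, each $B_\alpha$ meets fewer than $N$ others, with $N$ independent of $\varrho$ and $\eta$. Assign $N$ colors so that balls of the same color are disjoint, and fix $\eta=1/(16N)$.

Call a function on $\Omega$ \emph{uniformly smooth} if it and each of its derivatives in the charts $\Psi_\alpha$ are bounded independently of $\alpha$ and $\varrho$. By Theorem~\ref{thm:nsw}, this is equivalent to bounds on its iterated derivatives along the fields $\eps_\alpha^{|I|}g_I$. Neighboring charts have comparable scales. A fixed function in $C_c^\infty(\BB_2)$, placed in any one chart, is therefore uniformly smooth in all of them.

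\textbf{\emph{Step 2: nested invariant sets with uniform margins.}} We construct uniformly smooth $u_j:\Omega\to\R^m$ and $h_j:\Omega\to\R$, for $0\le j\le N$, such that
\begin{equation}\label{eq:margin}
\|u_j\|\ge c_j,\qquad |h_j|+\max\{0,\eps L_gh_j\,u_j\}\ge c_j,
\end{equation}
with $c_j>0$ independent of $\varrho$. For $j\ge1$ they will also satisfy:
\begin{itemize}
\item $h_j\ge h_{j-1}$, with equality outside the balls of color $j$;
\item $h_j>0$ on $\Psi_\alpha(\BB_1)$ for every $\alpha$ of color $j$;
\item $u_j=u_{j-1}$ on $T_{j-1}:=\{h_{j-1}\ge0\}$.
\end{itemize}
Start with $u_0=(1,0,\dots,0)$ and $h_0=-1$.

Suppose that stage $j-1$ is complete for all tolerances. Consider all tuples $(Y_1,\dots,Y_m,u,h)$ on $\BB_3$ obtained by expressing $(\eps_\alpha g,u_{j-1},h_{j-1})$ in a chart $\Psi_\alpha$, for all $\alpha$ and all $\varrho$. By the Arzel\`a--Ascoli theorem, their closure $\mathcal C$ in $C^\infty(\BB_3)$ is compact. The $Y_i$ are uniformly independent, because $\|\dd\Psi_\alpha\|\le C\eps_\alpha$ and the $g_i$ are independent. Their brackets span uniformly by Theorem~\ref{thm:nsw}. Together with \eqref{eq:margin}, this shows that every tuple in $\mathcal C$ satisfies the hypotheses of Proposition~\ref{prop:ext}, with $\Delta$ spanned by the $Y_i$ and $X=(Y_1,\dots,Y_m)u$.

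For each tuple, that proposition gives compactly supported increments $u'-u$ and $h'-h\ge0$. The \emph{same} increments work for all nearby tuples. Indeed, we only need $h<0$ on $\supp(u'-u)$, $h'>0$ on $\overline\BB_1$, and positive lower bounds on $\overline\BB_2$ for $\|u'\|$ and $|h'|+\max\{0,L_{X'}h'\}$. These conditions are open. By compactness, a finite list of increments serves all of $\mathcal C$, with a common lower bound. Add a suitable member of the list in every chart of color $j$. These charts are disjoint, so this gives $u_j$ and $h_j$ with all the stated properties.

\textbf{\emph{Step 3: the closed loop.}} Put $\kappa=u_N/\|u_N\|$. It is uniformly smooth, which gives the bound on $L_g\kappa$. We have
\[
\emptyset=T_0\subset T_1\subset\dots\subset T_N=\Omega,
\]
and $u_N=u_j$ on $T_j$. On $\{h_j=0\}$, \eqref{eq:margin}, uniform smoothness and \eqref{eq:scale} give
\begin{equation}\label{eq:hdot}
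\eps(\xi)\,\dot h_j\ge c'-C'\|e\|-C'\frac{\|d\|}{\mu(\xi,\eps(\xi))}.
\end{equation}

Let $\varrho_0=\varrho(\xi_0)$, and follow the solution while it lies in $B(\xi_0,\varrho_0/2)$. This ball has compact closure in $\Omega$. On it, $\eps(\xi)\ge\eta\varrho_0/2$, so \eqref{eq:mubounds} and Lemma~\ref{lem:scale} give $\mu(\xi,\eps(\xi))\ge c''\mu(\xi_0,\varrho_0)$. If $c$ in {\bf P1} is small, the right side of \eqref{eq:hdot} is at least $c'/2$. The solution then cannot leave any $T_j$ that it has entered.

The index $j(t)=\min\{j:\xi(t)\in T_j\}$ is therefore nonincreasing. While it equals $j$, the solution lies in $T_j\setminus T_{j-1}$, which is covered by the disjoint open balls of color $j$. By connectedness, it stays in one of them. That ball meets $B(\xi_0,\varrho_0/2)$, so its radius is at most $2\eta\varrho_0$. The index takes at most $N$ values, and hence
\[
\dc(\xi(t),\xi_0)\le4N\eta\varrho_0=\varrho_0/4.
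\]
Thus the solution exists for all time and never leaves $B(\xi_0,\varrho_0/2)$. This proves {\bf P1}.

For {\bf P2}, work in the chart $\Psi_{\xi_0,\eps'}$ and choose the largest column $E_I(0)$ of $E(0)$. By Lemma~\ref{lem:scale}, on a ball $\BB_a$ of fixed radius, the component of $E_I$ in the direction of $E_I(0)$ is at least $c/(\eps'\mu(\xi_0,\eps'))$. Admissible inputs produce speeds at most $C/\eps'$ in the chart. Take $d=C_1\mu(\xi_0,\eps')g_I$ with $C_1$ large. One linear coordinate then grows at rate at least $1/\eps'$ under every input, so the solution leaves $\Psi(\BB_a)$. The speed bound also shows that $\Psi(\BB_a)\supset B(\xi_0,a_1\eps')$ for a fixed $a_1\in(0,1)$. Take $\eps'=\eps/a_1$ and use \eqref{eq:mubounds}.

For {\bf P3}, let $K$ be a solid handlebody of genus two in a coordinate ball of $\Omega$. Take $\eps$ so small that the closed $\eps$-neighborhood of $K$ lies in the union $W\subset\Omega$ of $K$ and an open collar. Suppose that the claim fails for some feedback and some $\delta$. After halving $\delta$, we may approximate the feedback by a smooth one. Lemma~\ref{lem:smooth} gives a closed oriented surface $\{h=0\}$ in the collar, homologous to $\partial K$, on which $L_gh\ne0$. Since $m=2$, the input planes cut out a line field on this surface. Each component is therefore a torus. At least one of them projects onto $\partial K$ with nonzero degree. Such a map is injective on first real cohomology, which is impossible because the dimensions are four and two.
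\end{IEEEproof}

\begin{remark}
The input error $e$ and the bound on $L_g\kappa$ show that {\bf P1} also tolerates state measurement errors whose $\dc$-size is a small fixed fraction of $\varrho$.
\end{remark}

\subsection{A Barrier Function without a Built-in Offset}
Let $\X_s\subset\X_c$ be any open safe set, and define the clearance
\[
D(\xi)=\min\{\eps_0,\ \dc(\xi,\X\setminus\X_s)\}.
\]
We make no assumption on the boundary of $\X_s$ or on the number and spacing of the obstacles.

\begin{theorem}\label{thm:cbf}
Let Assumption~\ref{ass} hold and $n\ge4$. There are a smooth feedback $\kappa$ with $\|\kappa\|=1$ and a smooth function $h$ on $\X_s$ with the following properties, where $c$ does not depend on $\X_s$.
\begin{description}
\item[{\bf P1}.] If $\xi(0)\in\X_s$ and $\|d\|\le cD(\xi(0))^{r-1}$, then $D(\xi(t))\ge\frac34D(\xi(0))$ for all $t\ge0$ under $u=\kappa(\xi)$.
\item[{\bf P2}.] We have $h=De^{-P}$ with $|P|\le\log4$. On each level $h=\eps_j:=2^{-j}\eps_0$, $j\ge1$,
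\begin{equation}\label{eq:cbf}
L_gh\,\kappa\ge c\,h^{r-1}\|\dd h\|>0.
\end{equation}
\end{description}
\end{theorem}
\begin{IEEEproof}
Theorem~\ref{thm:main} with $\varrho=D/4$, together with \eqref{eq:mubounds}, gives {\bf P1}. Apply Lemma~\ref{lem:smooth} to $X=g\kappa$, $K=\{D\ge\eps_j\}$, $W=\{D>\eps_{j+1}\}$ and $\delta=c\eps_j^{r-1}$. We get smooth compact domains $S_j$, possibly empty, with
\[
\{D\ge\eps_j\}\subset\operatorname{Int}S_j\subset S_j\subset\{D>\eps_{j+1}\}.
\]
They are strictly nested and exhaust $\X_s$. By a partition of unity, choose a smooth $h$ with values in $(0,\eps_0]$ such that each $\eps_j$ is a regular value and $\{h\ge\eps_j\}=S_j$. The inclusions give $1/2\le h/D\le4$. The inequality in Lemma~\ref{lem:smooth} does not depend on the choice of defining function, so it yields \eqref{eq:cbf}.
\end{IEEEproof}

For every small $\delta$, the same feedback is thus safe against $\|d\|\le\delta$ from all states with
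\begin{equation}\label{eq:offset}
D\ge C\delta^{1/(r-1)}.
\end{equation}
No guarantee of smaller order can hold for all safe sets, provided the brackets of length less than $r$ fail to span at some interior point $\xi_0$ of $\X_c$. Indeed, take $\X_s=B(\xi_0,\eps)$ with $\eps=c\delta^{1/(r-1)}$. The state $\xi_0$ has clearance $\eps$, and by Theorem~\ref{thm:main}, {\bf P2}, no controller keeps it safe.

The barrier can be combined with any reference input $u_{\rm ref}$, such as a source-seeking law. Given a small $\delta$, let $j$ be the largest index with $c\eps_j^{r-1}\ge2\delta$, and consider the convex program
\begin{align*}
u^*&=\operatorname*{argmin}_{\|u\|\le1}\ \tfrac12\|u-u_{\rm ref}\|^2\\
\text{s.t. }\ &L_gh\,u-\delta\|\dd h\|+\alpha\,(h-\eps_j)\ge0.
\end{align*}
By \eqref{eq:cbf} and compactness, $u=\kappa$ is feasible on all of $S_j$ when the constant $\alpha$ is large. Every input that satisfies the constraint keeps $\{h>\eps_j\}$ invariant under $\|d\|\le\delta$. This set contains all states satisfying \eqref{eq:offset}, for a suitable $C$.

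\section{Applications}\label{sec:app}
\subsection{Unknown Environments}
Let $\X_1$ be a compact subset of the interior of $\X_c$, and let $n\ge4$. For a small known $\delta$, put $\eps=C\delta^{1/(r-1)}$. Take $\kappa$ from Theorem~\ref{thm:main} for $\varrho=\max\{0,\eps-\dc(\cdot,\X_1)\}$. This feedback does not depend on the obstacles.

Let $\X_s\subset\X_1$ be an unknown open safe set. Any input that equals $\kappa(\xi)$ whenever $D\le\eps$ is safe from every state with $D\ge\eps$. To see this, suppose that a first collision occurs, and consider the last earlier time at which $D=\eps$. From that time on the input is $\kappa$. The robot then moves by less than $\eps$, so it cannot collide.

Now let $d_{\rm ro}$ be a range reading that is $L$-Lipschitz for $\dc$ and vanishes on $\partial\X_s$. Then $d_{\rm ro}\le L\eps$ whenever $D\le\eps$. Let $\chi$ be a smooth step that is $0$ below $L\eps$ and $1$ above $2L\eps$. The memoryless filter
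\[
u=\chi(d_{\rm ro})\,u_{\rm ref}+\big(1-\chi(d_{\rm ro})\big)\,\kappa(\xi)
\]
therefore attains \eqref{eq:offset} in every such environment. It uses the robot's state and one range reading. It may hold the robot near an obstacle indefinitely, so it guarantees safety but not progress.

\subsection{Wheeled Vehicles}
The kinematic unicycle has $n=3$ and $m=2$. By Theorem~\ref{thm:main}, {\bf P3}, no continuous static feedback robustly holds all its states within a small tolerance. Add a controller state $z$ with $\dot z=u_3$ and $z(0)=0$. The extended system has $(n,m,r)=(4,3,2)$, and our results apply to $\X_s\times(-1,1)$. One integrator thus gives the worst-case optimal clearance $\Theta(\delta)$ for every robot shape and obstacle layout in the operating region. Reverse motion must be allowed. This extension differs from that of \cite{LJ}, where the speed is integrated and the resulting input fields commute.

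A unicycle pulling $N\ge1$ trailers has $n=N+3$ and needs no controller state. Its degree of nonholonomy is $N+2$ at regular configurations, and it reaches the Fibonacci number $F_{N+3}$ at the worst singular ones \cite{JeanT}. On a compact region of regular configurations, the worst-case clearance is therefore $\Theta(\delta^{1/(N+1)})$. If a worst singular configuration lies in the interior of the region, it is $\Theta(\delta^{1/(F_{N+3}-1)})$. For the holding problem, \eqref{eq:mu} gives the sharp disturbance level at every configuration in between.

\section{Conclusion}\label{sec:concl}
For driftless bracket-generating robots with independent inputs and at least four states, one smooth memoryless feedback holds every state of a compact region. Memory, switching and knowledge of the disturbance can improve its disturbance margin only by a constant factor. This gives safety feedback and barrier functions for arbitrary open safe sets in the region, with a clearance of worst-case optimal order. The unicycle obtains the same guarantees after one added integrator. The constants come from a compactness argument and are not explicit, the feedback uses the full state, and we make no claim of convergence to a source. Explicit feedback laws with good constants for specific vehicles remain to be found.

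\begin{thebibliography}{99}
\bibitem{Ames} A. D. Ames, X. Xu, J. W. Grizzle, and P. Tabuada, ``Control barrier function based quadratic programs for safety critical systems,'' \emph{IEEE Trans. Autom. Control}, vol. 62, 2017.
\bibitem{Olfati} R. Olfati-Saber, ``Near-identity diffeomorphisms and exponential $\epsilon$-tracking and $\epsilon$-stabilization of first-order nonholonomic SE(2) vehicles,'' in \emph{Proc. Amer. Control Conf.}, 2002.
\bibitem{Glotfelter} P. Glotfelter, I. Buckley, and M. Egerstedt, ``Hybrid nonsmooth barrier functions with applications to provably safe and composable collision avoidance for robotic systems,'' \emph{IEEE Robot. Autom. Lett.}, vol. 4, 2019.
\bibitem{Xiao} W. Xiao, C. G. Cassandras, C. Belta, and D. Rus, ``Control barrier functions for systems with multiple control inputs,'' arXiv:2203.07978, 2022.
\bibitem{Ong} P. Ong, M. H. Cohen, T. G. Molnar, and A. D. Ames, ``Rectified control barrier functions for high-order safety constraints,'' arXiv:2412.03708, 2024.
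\bibitem{LJ} T. Li and B. Jayawardhana, ``Collision-free source seeking control methods for unicycle robots,'' arXiv:2212.07203, 2022.
\bibitem{Brockett} R. W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983.
\bibitem{KK} M. D. Kvalheim and D. E. Koditschek, ``Necessary conditions for feedback stabilization and safety,'' arXiv:2106.00215, 2021.
\bibitem{deSa} M. de Sa and A. D. Ames, ``Topological obstructions to the existence of control barrier functions,'' arXiv:2603.18422, 2026.
\bibitem{Coron} J.-M. Coron, ``Global asymptotic stabilization for controllable systems without drift,'' \emph{Math. Control Signals Syst.}, vol. 5, 1992.
\bibitem{MS} P. Morin and C. Samson, ``Practical stabilization of driftless systems on Lie groups: The transverse function approach,'' \emph{IEEE Trans. Autom. Control}, vol. 48, 2003.
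\bibitem{Bhowmick} A. Bhowmick, ``The $h$-principle for maps transverse to bracket-generating distributions,'' arXiv:2205.04323, 2022.
\bibitem{MdP} J. Mart\'inez-Aguinaga and \'A. del Pino, ``Classification of tangent and transverse knots in bracket-generating distributions,'' arXiv:2210.00582, 2022.
\bibitem{CP} R. Cardona and F. Presas, ``An $h$-principle for embeddings transverse to a contact structure,'' arXiv:2211.03713, 2022.
\bibitem{NSW} A. Nagel, E. M. Stein, and S. Wainger, ``Balls and metrics defined by vector fields I: Basic properties,'' \emph{Acta Math.}, vol. 155, 1985.
\bibitem{Gromov} M. Gromov, \emph{Partial Differential Relations}. Springer, 1986.
\bibitem{Asimov} D. Asimov, ``Round handles and non-singular Morse--Smale flows,'' \emph{Ann. of Math.}, vol. 102, 1975.
\bibitem{JeanC} F. Jean, ``Complexity of nonholonomic motion planning,'' \emph{Int. J. Control}, vol. 74, 2001.
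\bibitem{SS} B. Stovall and B. Street, ``Coordinates adapted to vector fields: Canonical coordinates,'' \emph{Geom. Funct. Anal.}, vol. 28, 2018.
\bibitem{Krener} A. J. Krener, ``A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems,'' \emph{SIAM J. Control}, vol. 12, 1974.
\bibitem{Song} Y. Song, Y. Wang, J. Holloway, and M. Krstic, ``Time-varying feedback for regulation of normal-form nonlinear systems in prescribed finite time,'' \emph{Automatica}, vol. 83, 2017.
\bibitem{JeanT} F. Jean, ``The car with $n$ trailers: Characterisation of the singular configurations,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 1, 1996.
\end{thebibliography}
\end{document}
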